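\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of prescribed performance tracking for reentry vehicles under necessary sign conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Guo, Gu, Han, Guo and Berger on funnel control of a reentry vehicle. The theorem concerns bounded disturbances, initial errors inside the funnels, and smooth references that satisfy a trade-off condition with the funnel boundaries. We show that the four closed-loop errors obey scalar equations of one form, so that a single elementary lemma bounds them all. Two corrections to the original statement are unavoidable. The side force derivative must be negative and the rudder effectiveness positive, and we prove that the theorem is false in every other case. Also, the output itself is bounded only if the reference is. Apart from these corrections, the theorem is proved in full. A separate argument weakens the trade-off condition under the same sign conditions.
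\end{abstract}

\section{INTRODUCTION}

A maneuvering reentry vehicle (RV) has to stay close to its planned path during transients as well as in steady state. Funnel control \cite{IRS,BLR,BIR} and prescribed performance control \cite{BR} meet such requirements with gains that grow as an error nears a given boundary; see \cite{survey} for an overview. Guo et al.\ \cite{Guo} proposed a recursive funnel controller for the yaw channel of an RV. In their model the output is driven through a sine, which is bounded and not monotone. Their main result \cite[Theorem~1]{Guo} asserts that all errors stay uniformly inside their funnels, provided that the reference and the funnels satisfy a trade-off condition.

The argument in \cite{Guo} is the only one known to us. It has six steps, four of which are separate Lyapunov estimates. One of these estimates presupposes the bound that it is meant to establish, and this conceals a sign condition without which the theorem fails.

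Our proof rests on the observation that each normalized error $w$ satisfies an equation
\[
 \dot w=p(t)\Big(f\Big(\frac{w}{1-w^2}\Big)+d(t)\Big),\qquad p\ge0,
\]
with $f(x)=\sin x$ for the tracking error and $f(x)=-x$ for the three auxiliary errors. All that matters about the odd function $f$ is that it falls below $-\|d\|_\infty$ at arbitrarily large arguments.

Several ingredients come from earlier work. Showing that an error cannot cross a level near the boundary is the standard method of funnel control \cite{IRS}, and the errors are treated one after another in \cite{BR,BLR}. Hastir and Reis \cite[Lemma~3.9]{HR} isolate a lemma of our type for a linear restoring term. Oscillating input nonlinearities, necessarily unbounded, are admitted in \cite[Definition~1.2 and Remark~1.4]{BIR}. The Lipschitz estimate for the sine, and the idea of placing a barrier in one of its troughs, are from Step~2 of \cite{Guo}.

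The contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{Guo}, with the two corrections described in the abstract, from one scalar lemma. The only result quoted is the Carath\'eodory existence and continuation theorem.
\item We show that the sign conditions are necessary, so our proof covers every vehicle for which the theorem is true. Reversing at most two signs in the controller extends it to all vehicles whose two coefficients are nonzero.
\item Under the same sign conditions we weaken the trade-off condition, a question left open in \cite{Guo}.
\end{itemize}

Section~\ref{sec:problem} describes the model, the funnels and the objective. Section~\ref{sec:design} contains the controller, the theorem and its complete proof. Section~\ref{sec:hyp} examines the hypotheses, and Section~\ref{sec:concl} concludes.

\section{PROBLEM FORMULATION}\label{sec:problem}

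\subsection{RV Dynamics}

The state consists of the altitude $z_h$, the deflection angle $\psi_V$, the yaw angle $\psi$ and the yaw rate $\omega_y$. The sideslip angle is $\beta=\psi-\psi_V$, and the input is the rudder angle $u=\delta_y$. In the coordinates $y=(y_0,y_1,y_2,y_3)=(z_h,\psi_V,\beta,\omega_y)$, the model of \cite{Guo} reads
\begin{equation}\label{plant}
\begin{aligned}
\dot y_0&=-V\sin y_1+\Delta_0,\\
\dot y_1&=-c_1-c_2y_2+\Delta_1,\\
\dot y_2&=y_3+c_1+c_2y_2+\Delta_2-\Delta_1,\\
\dot y_3&=c_3+c_4y_2+c_5u+\Delta_3.
\end{aligned}
\end{equation}
Here $V>0$ is the constant speed, the $\Delta_i$ are time-dependent disturbances, and $c_1,\dots,c_5$ are real constants. The constant $c_2$ is a positive multiple of the side force derivative $c_z^\beta$, and $c_5$ is a positive multiple of the rudder effectiveness $c_M^{\delta_y}$.

\subsection{Funnel Boundary}

For $i=0,1,2,3$, let $\varphi_i\in C^1([0,\infty))$ be bounded, with bounded derivative and $\inf\varphi_i>0$. The funnel boundary $\rho_i=1/\varphi_i$ then has the same properties. This class contains the time-triggered non-monotonic boundaries of \cite{Guo}, whose particular shape will play no role.

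\subsection{Control Objective}

Write $r$ for the reference trajectory, denoted $z_{h_{ref}}$ in \cite{Guo}. The aim is to keep $|z_h(t)-r(t)|<\rho_0(t)$ for all $t\ge0$ with a uniform margin, while the angles, the yaw rate, the input and the controller gains remain bounded.

\section{FUNNEL CONTROLLER DESIGN}\label{sec:design}

\subsection{Funnel-based control law}

The assumptions and the controller are those of \cite{Guo}.

\begin{assumption}\label{A1}
We have $r\in C^4([0,\infty))$, and $r^{(1)},\dots,r^{(4)}$ are bounded.
\end{assumption}

\begin{assumption}\label{A2}
For $i=0,1,2,3$, we have $\Delta_i\in L^\infty([0,\infty))$ and $\|\Delta_i\|_\infty\le D_i$.
\end{assumption}

Let $h(s)=s/(1-s^2)$. This is an odd increasing diffeomorphism from $(-1,1)$ onto $\mathbb R$. Starting from $v_{-1}=0$, define for $i=0,1,2,3$
\begin{equation}\label{errors}
e_i=y_i-r^{(i)}+v_{i-1},\qquad \varpi_i=\varphi_ie_i,\qquad
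k_i=\frac1{1-\varpi_i^2},\qquad v_i=k_i\varpi_i=h(\varpi_i).
\end{equation}
The control law is
\begin{equation}\label{control}
u=-k_3e_3=-\rho_3v_3 .
\end{equation}
Its domain is the relatively open set $\Omega\subset[0,\infty)\times\mathbb R^4$ of points $(t,y)$ at which, successively, $|\varpi_0|<1,\dots,|\varpi_3|<1$. On $\Omega$, all quantities in \eqref{errors} are $C^1$ functions of $(t,y)$. Solving \eqref{errors} for $y$ gives
\begin{equation}\label{inverse}
y_i=r^{(i)}+\rho_i\varpi_i-v_{i-1},
\end{equation}
which defines a continuous bijection $(t,\varpi)\mapsto(t,y)$ from $[0,\infty)\times(-1,1)^4$ onto $\Omega$.

A \emph{solution} is a locally absolutely continuous function $y:[0,t_f)\to\mathbb R^4$, $0<t_f\le\infty$, that takes the given initial value, has its graph in $\Omega$, and satisfies \eqref{plant}--\eqref{control} almost everywhere. It is \emph{maximal} if it cannot be prolonged as a solution. All relations and bounds involving derivatives or disturbances are meant almost everywhere.

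\subsection{Stability Analysis}

\begin{theorem}\label{main}
Consider the closed loop \eqref{plant}--\eqref{control} under Assumptions \ref{A1} and \ref{A2}, with
\begin{equation}\label{signs}
c_2<0<c_5 .
\end{equation}
Suppose that $|\varpi_i(0)|<1$ for $i=0,1,2,3$, and that for some $\mu\in(0,1)$ and all $t\ge0$
\begin{equation}\label{trade}
\frac{|\dot\varphi_0(t)|}{V\varphi_0^2(t)}+\frac1{\varphi_1(t)}+\frac{D_0}{V}+\frac{1+V}{V}\,|\dot r(t)|\le\mu .
\end{equation}
Then a solution exists, and each solution extends to a maximal one. For each maximal solution:
\begin{itemize}
\item $t_f=\infty$;
\item there are $\varepsilon_i\in(0,1)$ with $|\varpi_i(t)|\le\varepsilon_i$ for all $t\ge0$ and $i=0,1,2,3$;
\item $z_h-r$, $\psi_V$, $\psi$, $\beta$, $\omega_y$, $\delta_y$ and $k_0,\dots,k_3$ are bounded. In particular, $z_h$ is bounded if and only if $r$ is.
\end{itemize}
\end{theorem}

This is \cite[Theorem~1]{Guo} with two corrections. Condition \eqref{signs} is absent there, and Proposition~\ref{necessary} shows that it cannot be weakened. Moreover, $z_h$ is asserted there to be bounded. This tacitly requires a bounded reference, since the hypotheses admit $r(t)=\epsilon t$ for small $\epsilon>0$.

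\begin{lemma}\label{scalar}
Let $w:[0,t_f)\to(-1,1)$ be locally absolutely continuous, put $v=h(w)$, and suppose that
\[
\dot w=p(t)\big(f(v)+d(t)\big),\qquad 0\le p\le P,\qquad |d|\le M,
\]
where $f:\mathbb R\to\mathbb R$ is continuous and odd with $\liminf_{x\to\infty}f(x)<-M$. Then $v$ and $\dot v$ are bounded, by constants that depend only on $f$, $P$, $M$ and $v(0)$.
\end{lemma}

\begin{proof}
Choose $b>a>|v(0)|$ such that $f\le-M$ on $[a,b]$. On any time interval during which $v\in[a,b]$ we have $\dot w\le0$, so $v$ is nonincreasing there. Hence $v$ cannot pass from $a$ to $b$, and $v<b$ throughout. Since $f$ and $h$ are odd, the same applies to $-w$, and so $|v|<b$. Thus $w$ stays in the compact set $h^{-1}([-b,b])$, and $\dot v=h'(w)\,p\,(f(v)+d)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{\textit{Step 1:}} Existence. The right-hand side of the closed loop is the sum of a continuous function on $\Omega$ and an $L^\infty$ function of $t$, and $(0,y(0))\in\Omega$. For such equations, Carath\'eodory's theorem \cite[Section~I.5]{Hale} states that a solution exists, that each solution extends to a maximal one, and that the graph of a maximal solution with $t_f<\infty$ lies in no compact subset of $\Omega$. Fix a maximal solution.

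\medskip
\textbf{\textit{Step 2:}} All $v_i$ and $\dot v_i$ are bounded on $[0,t_f)$. Differentiating \eqref{inverse} gives
\begin{equation}\label{diff}
\rho_i\dot\varpi_i=\dot y_i+\dot v_{i-1}-r^{(i+1)}-\dot\rho_i\varpi_i .
\end{equation}
For $i=0$, since $-y_1=v_0-e_1-\dot r$, this reads $\dot\varpi_0=V\varphi_0(\sin v_0+d_0)$ with
\[
d_0=\sin(v_0-e_1-\dot r)-\sin v_0+\frac{\Delta_0-\dot r-\dot\rho_0\varpi_0}{V}.
\]
The sine is $1$-Lipschitz, $|e_1|<\rho_1$ and $|\dot\rho_0|=|\dot\varphi_0|/\varphi_0^2$. Hence, by \eqref{trade},
\[
|d_0|\le\rho_1+|\dot r|+\frac{D_0+|\dot r|+|\dot\rho_0|}{V}\le\mu<1 ,
\]
and Lemma~\ref{scalar} with $f=\sin$ bounds $v_0$ and $\dot v_0$.

Now write $A\approx B$ if $A-B$ is bounded on $[0,t_f)$ by a constant independent of the solution and its initial value. For $i=1,2,3$, equation \eqref{inverse} gives $y_i\approx-v_{i-1}$, and \eqref{diff} gives $\rho_i\dot\varpi_i\approx\dot y_i+\dot v_{i-1}$. Substituting \eqref{plant} and \eqref{control}, we obtain
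\begin{equation}\label{cascade}
\begin{aligned}
\rho_1\dot\varpi_1&\approx c_2v_1+[\dot v_0],\\
\rho_2\dot\varpi_2&\approx -v_2+[\dot v_1-c_2v_1],\\
\rho_3\dot\varpi_3&\approx -c_5\rho_3v_3+[\dot v_2-c_4v_1].
\end{aligned}
\end{equation}
The bracket in line $i$ involves only $v_j$ and $\dot v_j$ with $j<i$. Once these are bounded, line $i$ takes the form
\[
\dot\varpi_i=p_i(-v_i+d_i),\qquad (p_1,p_2,p_3)=(-c_2\varphi_1,\ \varphi_2,\ c_5).
\]
By \eqref{signs}, each $p_i$ lies between two positive constants, so $d_i$ is bounded. Lemma~\ref{scalar} with $f(x)=-x$ therefore bounds $v_i$ and $\dot v_i$ for $i=1,2,3$ in turn.

\medskip
\textbf{\textit{Step 3:}} Conclusion. By Step~2, $|\varpi_i|=h^{-1}(|v_i|)\le\varepsilon_i$ for some $\varepsilon_i\in(0,1)$. If $t_f$ were finite, the graph of $y$ would lie in the image of $[0,t_f]\times\prod_i[-\varepsilon_i,\varepsilon_i]$ under the map \eqref{inverse}. This image is a compact subset of $\Omega$, contrary to Step~1. Hence $t_f=\infty$. Finally, $1\le k_i\le(1-\varepsilon_i^2)^{-1}$, the input is bounded by \eqref{control}, and $y_0-r$, $y_1$, $y_2$, $y_3$ and $\psi=y_1+y_2$ are bounded by \eqref{inverse}.
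\end{proof}

Step~2 replaces Steps~2--5 of \cite{Guo}, and it also locates the gap in them. Step~3 of \cite{Guo} takes $y_2$ to be bounded in order to bound $k_1$. Since $y_2\approx-v_1$, these two assertions are equivalent. The term $-c_2y_2$ is in fact the only restoring term for $e_1$, which is why the sign of $c_2$ matters. The condition $c_5>0$ is used without mention in Step~5 of \cite{Guo}.

\section{DISCUSSION OF THE HYPOTHESES}\label{sec:hyp}

Nothing in this section is needed for the proof of Theorem~\ref{main}.

\subsection{Necessity of the signs}

The two cases below exhaust the ways in which \eqref{signs} can fail. The remaining hypotheses can be met for every vehicle: for instance, $r=0$, $D_0=0$ and $\rho_i(t)=(1+e^{-Vt})/4$ satisfy \eqref{trade} with $\mu=3/4$.

\begin{proposition}\label{necessary}
Let Assumption~\ref{A1} and condition \eqref{trade} hold.
\begin{itemize}
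\item[(a)] Suppose that $c_2>0$, or that $c_2<0$ and $c_5<0$. For any disturbances satisfying Assumption~\ref{A2}, there is an initial value with all $|\varpi_i(0)|<1$ for which every solution has $t_f\le1$.
\item[(b)] Suppose that $c_2c_5=0$. There are constant disturbances $\Delta_1,\Delta_3$ for which no solution with $t_f=\infty$ has both $\psi_V$ and $\omega_y$ bounded.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $j=1$ if $c_2>0$, and $j=3$ otherwise. By \eqref{inverse}, we may prescribe $\varpi(0)\in(-1,1)^4$ freely. Take $\varpi_i(0)=0$ for $i\ne j$. The relations \eqref{cascade} hold for all signs, and Step~2 still applies to the indices $i<j$. It bounds these $v_i$ and $\dot v_i$ independently of $\varpi_j(0)$. In line $j$ of \eqref{cascade} the coefficient of $v_j$ is now positive, so
\[
\dot\varpi_j\ge\gamma v_j-C\qquad\text{whenever }v_j\ge0,
\]
with constants $\gamma,C>0$ independent of $\varpi_j(0)$. Choose $\varpi_j(0)$ so close to $1$ that $\gamma v_j(0)>C+1$. As long as $\gamma v_j>C+1$, we have $\dot\varpi_j\ge1$ and $v_j$ increases, so this inequality never fails. Hence $t<\varpi_j(t)<1$ on $[0,t_f)$.

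(b) If $c_2=0$, then $\dot y_1=\Delta_1-c_1$. If $c_2\neq0$ and $c_5=0$, then
\[
\frac{d}{dt}(c_4y_1+c_2y_3)=c_4(\Delta_1-c_1)+c_2(c_3+\Delta_3).
\]
In either case, suitable constants $\Delta_1,\Delta_3$ make the right-hand side a nonzero constant. Condition \eqref{trade} places no restriction on these two disturbances.
\end{proof}

The vehicle in \cite[Table~I]{Guo} has $c_z^\beta>0$ and thus falls under (a). This does not contradict the simulation reported there, which concerns one initial value, saturates the input and does not satisfy \eqref{trade}.

Whenever $c_2c_5\ne0$, the controller is easily repaired. Put $\sigma=-\sgn c_2$ and use
\[
e_2=y_2-\ddot r+\sigma v_1,\qquad u=-(\sgn c_5)\,k_3e_3 .
\]
Then $y_2\approx-\sigma v_1$. The leading terms in \eqref{cascade} become $-|c_2|v_1$, $-v_2$ and $-|c_5|\rho_3v_3$, while $v_1$ and $\dot v_1$ acquire the factor $\sigma$ inside the brackets. The same proof therefore yields all conclusions of Theorem~\ref{main} for this controller, with \eqref{signs} replaced by $c_2c_5\ne0$.

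\subsection{Relaxation of the trade-off}

Condition \eqref{trade} forces $\rho_1<1$ and $|\dot r|<1$, however fast the vehicle is. A longer argument for the index $i=0$ removes both restrictions.

\begin{proposition}\label{relaxed}
Theorem~\ref{main} remains true if its other hypotheses, including \eqref{signs}, are kept and \eqref{trade} is replaced by
\begin{equation}\label{weak}
|\dot\rho_0(t)|+D_0+|\dot r(t)|\le\mu V\qquad\text{for some }\mu\in(0,1)\text{ and all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Condition \eqref{trade} was used only to bound $v_0$ and $\dot v_0$. From \eqref{plant}, \eqref{errors}, \eqref{diff} and \eqref{weak} we have
\begin{equation}\label{three}
\dot\varpi_0=V\varphi_0(d-\sin y_1)\ \text{ with }|d|\le\mu,\qquad
e_1=y_1-\dot r+v_0,\qquad \dot y_1\approx c_2v_1 .
\end{equation}
Since $\dot\varpi_0$ is bounded and $v_0\approx-y_1$, it suffices to bound $y_1$. The relations \eqref{three} are preserved when $y_1,r,d,e_i,\varpi_i,v_i$ all change sign, so we need only derive a lower bound from them.

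Suppose that $y_1$ is unbounded below. Fix $\eta\in(0,\pi/2)$ with $\cos\eta>\mu$, and let $\theta_n=\pi/2-2\pi n$. For each large $n$ there is an interval $[s_n,t_n]$ on which $y_1$ passes from $\theta_n+\eta$ to $\theta_n-\eta$ while staying between these values. On this interval $\sin y_1\ge\cos\eta$, so $\dot\varpi_0\le-\gamma$, where $\gamma=V(\cos\eta-\mu)\inf\varphi_0>0$. Since $v_0\approx-y_1$, we have $\varpi_0(t_n)\to1$, and therefore
\[
\gamma(t_n-s_n)\le1-\varpi_0(t_n)\longrightarrow0 .
\]
Let $\tau_n$ be the last time in $[s_n,t_n]$ at which $y_1=\theta_n$. For $t\in[\tau_n,t_n]$ we have $y_1(t)\le y_1(s_n)-\eta$ and $v_0(t)\le v_0(s_n)$. Together with $e_1(s_n)<\rho_1(s_n)$, this gives
\[
e_1(t)\le\rho_1(t)-\eta+\big(\|\ddot r\|_\infty+\|\dot\rho_1\|_\infty\big)(t_n-s_n)\le\rho_1(t)-\eta/2
\]
for large $n$. Thus $\varpi_1\le1-\frac\eta2\inf\varphi_1$ on $[\tau_n,t_n]$, and $v_1$ is bounded above there, uniformly in $n$. As $c_2<0$, it follows that $\dot y_1\ge-C$ on $[\tau_n,t_n]$, with $C>0$ independent of $n$. Then
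\[
\eta=y_1(\tau_n)-y_1(t_n)\le C(t_n-s_n)\longrightarrow0,
\]
a contradiction.
\end{proof}

No value $\mu>1$ could be allowed in \eqref{weak}. For constant $\rho_0$, $D_0=0$ and $r(t)=\mu Vt$, every input would give $\dot e_0\le(1-\mu)V<0$, and the error would leave its funnel.

\section{CONCLUSION}\label{sec:concl}

We proved the tracking theorem of \cite{Guo} by applying one scalar lemma to each of the four errors. The proof requires $c_2<0<c_5$, which is exactly the range in which the theorem holds for the original controller, and the output itself is bounded precisely when the reference is. In the same range, the trade-off condition can be weakened to the speed limit \eqref{weak}. Input saturation is not covered by these results and remains a subject for further work.

\end{document}
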